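# A dimension-free oracle inequality for cross-validated k nearest neighbors estimators of the semi-functional partial linear model with missing response at random

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the leave-one-out choice of the number of neighbors in semi-functional partial linear regression with responses missing at random. The data are i.i.d., with bounded responses and bounded scalar covariates. Nothing further is assumed about the semi-metric, the law of the curve, the regression operator or the response probability. We prove that, with high probability, the prediction loss on respondents of the cross-validated kNN average is at most $1+\eta$ times that of the best $k$ for the observed sample, plus $C\log n/(\eta n)$. This holds for candidates $k\ge\log n$, and with $\log^3n$ in place of $\log n$ for all $k\ge1$. No selection rule achieves a remainder $o(\log n/n)$ in this generality. For the kernel-weighted kNN local linear estimator with an eigenvalue floor, the inequality can fail. Averaging over consecutive numbers of neighbors restores it. It also holds without averaging, with extra logarithms and $k$ at most a fixed fraction of $n$, for Lipschitz kernels under a growth condition on the small-ball probabilities.

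**Keywords:** functional data analysis; cross-validation; oracle inequality; missing at random data; kNN estimation; local linear estimation

**Mathematics Subject Classification:** 62G08, 62G20, 62R10, 60E15

## 1. Introduction

Nearest neighbor methods are popular in functional data analysis because they need only a semi-metric and an integer $k$ [1]. They are often used in the semi-functional partial linear regression (SFPLR) model of [2],

$$Y=\mathbf X^T\beta+m(\xi)+\epsilon ,$$

where $\mathbf X\in\mathbb R^p$ and $\xi$ is a curve. Ling et al. [3] studied kNN estimation in this model. Naceri et al. [4] combined it with the local linear method of [5] and with responses missing at random (MAR).

In practice, $k$ is chosen by leave-one-out cross-validation, and the estimator is then computed on the whole sample. Remark 4.1 of [4] points out that this procedure has no theory. Results that are uniform in the number of neighbors [4, 6] cover any choice between two sequences $k_{1,n}$ and $k_{2,n}$. However, they pay the bias of $k_{2,n}$ and the variance of $k_{1,n}$, so they do not show that cross-validation finds a good $k$. Rachdi and Vieu [7] proved the optimality of a cross-validated bandwidth for functional kernel estimators, under small-ball and smoothness conditions.

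More is known in $\mathbb R^q$. Li [8] proved asymptotic optimality for fixed designs, using a bound on the operator norms of the smoothers and growth conditions on their risks. Ouyang et al. [9] treated smooth densities and regression functions. Without smoothness, Györfi et al. [10, Chapter 8] and Azadkia [11] obtained remainders of order $\sqrt{\log n/n}$, with constants depending on $q$. These are the closest results to ours. Such a remainder exceeds the optimal risk even for Lipschitz regression on the line.

These distribution-free bounds, like their counterparts in classification [12, 13], rely on Stone's lemma [14]: a point of $\mathbb R^q$ is among the $k$ nearest neighbors of at most $\gamma_qk$ others, where $\gamma_q$ is exponential in $q$. For curves the lemma is false, since one curve can be the nearest neighbor of all the others. Even consistency can fail in infinite dimension [15]; see [16] for recent consistency results.

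Existing dimension-free tools do not fill the gap. The bound of Rogers and Wagner [17] controls only a second moment. Bounds based on uniform stability [18] leave an error of order at least $1/k$, which is the order of the variance of the estimator. The general inequalities of [19] need large validation sets.

We prove that, for bounded data and in every semi-metric space, the cross-validated kNN average satisfies, with high probability,

$$L(\widehat k)\le(1+\eta)\min_{\log n\le k\le n}L(k)+\frac{C\log n}{\eta n}. \tag{1.1}$$

Here $\widehat k$ is selected in the same range, and $L(k)$ is the excess prediction error on a new respondent, given the sample. This is the guarantee that an independent validation sample of size $n$ would provide, and the order of the remainder cannot be improved. To our knowledge, (1.1) is new even on the real line with complete data. We also show that (1.1) can fail for the kNN local linear estimator, and we give two ways to recover an oracle inequality for it.

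The main idea is that half of Stone's lemma holds in every space. The sample can always be ordered so that each point is a $k$-nearest neighbor of at most $k$ *earlier* points. This is a weighted form of the smallest-last ordering of graph theory [20]. A point may still influence all later points, but that influence is predictable, and martingale inequalities control it. We combine this ordering with the ghost sample of [21].

The estimators are defined in Section 2, and the assumptions and main results are in Section 3. Section 4 gives an application, the lower bound and the counterexample. All proofs are in the appendix.

## 2. The model and its estimation

Let $(Y_i,\mathbf X_i,\xi_i,\delta_i)$, $1\le i\le n$, be independent copies of $(Y,\mathbf X,\xi,\delta)$, with $n\ge3$. The curve $\xi$ takes values in a measurable space $\mathcal F$ with a jointly measurable semi-metric $d$. The response $Y_i$ is observed only when $\delta_i=1$, and

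$$\mathbb P(\delta=1\mid Y,\mathbf X,\xi)=\pi(\mathbf X,\xi).$$

Put $r(\mathbf X,\xi)=\mathbb E(Y\mid\mathbf X,\xi)$ and $\epsilon=Y-r(\mathbf X,\xi)$. In the SFPLR model, $r(x,\chi)=x^T\beta+m(\chi)$. The results of Section 3 do not require this model to be correct. The case $p=0$ is ordinary nonparametric regression.

Let $I=\{i\le n:\delta_i=1\}$ be the set of respondents. Each observation carries an independent uniform mark $U_i$. Seen from $\chi\in\mathcal F$, respondents are ranked by $d(\xi_j,\chi)$, with ties broken by $U_j$. For a finite set $J$ of respondents, let $N_k(\chi,J)$ be its $k$ nearest members and $h_k=h_k(\chi,J)$ the $k$th distance. If $|J|<k$, set $N_k(\chi,J)=J$ and $h_k=\infty$. Unlike [4], we count neighbors among respondents only.

A *smoother* is a measurable system of weights $W_j(\chi,J)$, equal to zero for $j\notin J$. It depends on $\chi$ and $(\xi_j,U_j)_{j\in J}$, and not on the labeling of the observations. The **kNN average** is

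$$W_j(\chi,J)=k^{-1}\mathbf 1\{j\in N_k(\chi,J)\}. \tag{2.1}$$

For local linear estimation, let $K:[0,\infty)\to[0,1]$ be supported in $[0,1]$. Let $\varrho$ be a scalar or vector locating function with $\|\varrho\|\le d$; the vector case includes projections on a fixed basis, as in [22]. With the conventions $0/0=0$ and $u/\infty=0$, put

$$\psi_j=\begin{pmatrix}1\\ \varrho(\xi_j,\chi)/h\end{pmatrix},\qquad g_j=\frac{\mathbf 1\{j\in N_k(\chi,J)\}}{k}K\Big(\frac{d(\xi_j,\chi)}h\Big)\psi_j,\qquad G=\sum_jg_j\psi_j^T .$$

Fix $\tau\in(0,1]$, and let $G_\tau$ be $G$ with each eigenvalue $\lambda$ replaced by $\max(\lambda,\tau)$. Let $W_j^{k,h}$ be the first coordinate of $G_\tau^{-1}g_j$. The **kNN local linear estimator (kNN-LLE)** and the **averaged kNN-LLE** have weights

$$W^k=W^{k,h_k},\qquad \overline W^k=\frac1k\sum_{l=k+1}^{2k}W^l . \tag{2.2}$$

When the eigenvalues of $G$ are at least $\tau$, $W^k$ gives the usual local linear weights of [4, 5].

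Let $\mathcal A$ be a finite, nonrandom family of smoothers $W^a$. They may differ in $k$, $d$ and $\varrho$. For $a\in\mathcal A$ and $b\in\mathbb R^p$, the predictor is

$$\widehat r_{a,b}(x,\chi;J)=x^Tb+\sum_{j\in J}W_j^a(\chi,J)(Y_j-\mathbf X_j^Tb).$$

Fix a measurable weight function $w$ with values in $[0,1]$, and write $w_i=w(\mathbf X_i,\xi_i)$. The cross-validation criterion is

$$CV(a,b)=\frac1n\sum_{i\in I}w_i\big(Y_i-\widehat r_{a,b}(\mathbf X_i,\xi_i;I\setminus\{i\})\big)^2 .$$

Let $\mathcal B=\{b:\|b\|\le M\}$. We denote by $(\widehat a,\widehat b)$ any minimizer of $CV$ over a set $\mathcal C\subset\mathcal A\times\mathcal B$, which may depend on the data. One may take $\mathcal C=\mathcal A\times\mathcal B$. One may also take $\mathcal C=\{(a,\widehat\beta_a):a\in\mathcal A\}$, where $\widehat\beta_a$ is the least squares estimator of [4] projected on $\mathcal B$.

## 3. Notations and assumptions

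Define

$$S_n=\frac1n\sum_{i\in I}w_i\epsilon_i^2,\qquad D(a,b)=\frac1n\sum_{i\in I}w_i\big(\widehat r_{a,b}(\mathbf X_i,\xi_i;I\setminus\{i\})-r(\mathbf X_i,\xi_i)\big)^2,$$

$$L(a,b)=\int\pi w\,\big(\widehat r_{a,b}(\cdot\,;I)-r\big)^2\,d\mathbb P_{\mathbf X,\xi},\qquad L^*=\inf_{\mathcal C}L .$$

The term $S_n$ does not depend on $(a,b)$, and $L$ is the loss of the estimator fitted on the whole sample. The choice $w=1$, used in [4], gives the prediction loss on respondents. If $\pi$ is known and $\pi\ge\pi_0>0$, then $w=\pi_0/\pi$ gives $\pi_0$ times the loss on the whole population.

Throughout, $t>0$ and $\eta\in(0,1]$ are arbitrary, and

$$T=t+\log|\mathcal A|+(p+1)\log n .$$

The constants $C,c>0$ are absolute unless stated otherwise.

### 3.1. Technical assumptions

**(A1)** $|Y|\le M$ and $\|\mathbf X\|\le1$.

**(A2)** For some $A\ge1$, each $a\in\mathcal A$ is $(k_a,A)$-regular. A smoother is called *$(k,A)$-regular* if, for all $\chi$, $J$ and $l\notin J$,

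$$W(\chi,J)=W(\chi,N_k(\chi,J)),\qquad \sum_j|W_j(\chi,J\cup\{l\})-W_j(\chi,J)|\le A/k .$$

**(A3)** There are $\nu\in(0,1]$ and $0<u_0<\mathbb P(\delta=1)$ with the following property. For each semi-metric in use and almost every $\chi$, the function $F_\chi(h)=\mathbb P(\delta=1,\,d(\xi,\chi)\le h)$ is continuous, $F_\chi(0)=0$, and

$$F_\chi(sh)\le s^\nu F_\chi(h)\qquad\text{for }0<s<1,\text{ whenever }F_\chi(h)\le u_0 .$$

**Comments on the assumptions:**

Assumption (A2) concerns the algorithm and does not restrict the law of the data. The kNN average is $(k,2)$-regular. Inserting the neighbors one at a time shows that a $(k,A)$-regular smoother satisfies $\sum_j|W_j|\le A$.

Assumption (A3) is used only in Theorem 3.3(ii). It covers Gaussian curves. Indeed, let $\xi$ be Gaussian in a separable Hilbert space, let $d$ come from a continuous seminorm with $d(\xi_1,\xi_2)>0$ a.s., and let $\pi\ge\pi_0>0$. For almost every $\chi$, the function $\phi_\chi(h)=\mathbb P(d(\xi,\chi)\le h)$ vanishes at $0$, and is positive and log-concave for $h>0$. The dilation inequality for log-concave measures [23] states that

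$$1-\phi_\chi(sh)\le(1-\phi_\chi(h))^{(s+1)/2},\qquad s\ge1 .$$

It passes to infinite dimension through Karhunen–Loève truncations. Differentiating at $s=1$ gives $h\phi_\chi'\ge\phi_\chi/4$ a.e. on $\{\phi_\chi\le1/2\}$. The increments of $F_\chi$ lie between $\pi_0$ and $1$ times those of $\phi_\chi$. Hence (A3) holds with $\nu=\pi_0/4$ and $u_0=\pi_0/2$.

### 3.2. Main results

The first result concerns the loss at the sample points. It needs no condition on the smoothers.

**Theorem 3.1.** *Assume (A1), and let $\Lambda_a=\max\{1,\max_{i\in I}\sum_j|W_j^a(\xi_i,I\setminus\{i\})|\}$. With probability at least $1-e^{-t}$, for all $(a,b)\in\mathcal A\times\mathcal B$,*

$$|CV(a,b)-S_n-D(a,b)|\le\eta D(a,b)+\frac{CM^2\Lambda_a^2T}{\eta n}.$$

*This remains true if the weights depend on all of $(\mathbf X_i,\xi_i,\delta_i,U_i)_{i\le n}$.*

The quantity $\Lambda_a$ is observable. The theorem applies to the weights of [4] without modification, including semi-metrics and locating functions estimated from the curves.

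Our main result concerns prediction at a new curve.

**Theorem 3.2.** *Assume (A1) and (A2). Let $k_0=\min_ak_a$ and*

$$R=A^2M^2\Big(1+\frac T{k_0}\Big)^2\frac Tn .$$

*With probability at least $1-e^{-t}$,*

$$|CV(a,b)-S_n-L(a,b)|\le\eta L(a,b)+CR/\eta\quad\text{for all }(a,b)\in\mathcal A\times\mathcal B, \tag{3.1}$$

*and*

$$L(\widehat a,\widehat b)\le(1+\eta)L^*+CR/\eta . \tag{3.2}$$

**Corollary 3.1.** *Assume (A1). Let $\mathcal A$ consist of the kNN averages with $k_0\le k\le n$, for at most $n^{c_0}$ nonrandom semi-metrics. Put $\rho_n=(1+(\log n)/k_0)^2(\log n)/n$. With probability at least $1-n^{-2}$,*

$$L(\widehat a,\widehat b)\le(1+\eta)L^*+CM^2\rho_n/\eta ,$$

*where $C$ depends only on $p$ and $c_0$. Moreover, $L(\widehat a,\widehat b)/L^*\to1$ almost surely on the event $\{L^*/\rho_n\to\infty\}$.*

Here $\rho_n\le4\log n/n$ if $k_0\ge\log n$, and $\rho_n\le4\log^3n/n$ in all cases.

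**Theorem 3.3.** *Assume (A1), and fix $K$ and $\tau$.*

*(i) The averaged kNN-LLE $\overline W^k$ is $(2k,34\tau^{-2})$-regular. Hence Theorem 3.2 applies to it with no further assumption.*

*(ii) Assume also (A3), and let $K$ be Lipschitz on $[0,\infty)$. Let $\mathcal A$ consist of kNN-LLE smoothers $W^k$ with $k_0\le k\le u_0n/4$. Then (3.1) and (3.2) hold with probability at least $1-e^{-t}$, with $A=\tau^{-2}T$ in the definition of $R$ and with $C$ depending only on $K$, $\nu$ and $u_0$.*

**Remark 3.1.** The condition $|Y|\le M$ can be replaced by $|r|\le M$ and $\mathbb E(e^{\lambda\epsilon}\mid\mathbf X,\xi)\le e^{\lambda^2M^2/2}$ for all $\lambda$. The proofs of Theorems 3.1–3.3 then apply on the event that the $2n$ responses of the sample and of its ghost copy are bounded by $M$. This adds $2n\mathbb P(|Y|>M)$ to the failure probability. For Gaussian errors, one takes $M$ of order $\sqrt{\log n}$.

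## 4. Application and counterexample studies

### 4.1. Application to rates of convergence

Under the usual functional assumptions, cross-validation balances bias and variance without knowing the smoothness or the small-ball function.

**Corollary 4.1.** *Assume the SFPLR model and (A1), with $\beta\in\mathcal B$ and $\pi\ge\pi_0>0$. Suppose that $m$ is $\alpha$-Hölder for $d$, and that $\mathbb P(d(\xi,\chi)\le h)\ge\phi(h)$ for all $h>0$ and almost every $\chi$. Minimize $CV$, with $w=1$, over the kNN averages with $1\le k\le n$ and over $b\in\mathcal B$. The resulting predictor $\widehat r$ satisfies*

$$\mathbb E\int(\widehat r-r)^2d\mathbb P_{\mathbf X,\xi}\le C\inf_{h>0}\Big\{h^{2\alpha}+\frac1{n\phi(h)}\Big\}+\frac{C\log^3n}n ,$$

*where $C$ depends only on $M$, $p$, $\pi_0$ and the Hölder constant.*

### 4.2. Limits of the results

In this subsection, $p=0$, $\delta=1$, $w=1$ and $|Y|\le1$. We write $L(k)$ for the loss with $k$ neighbors.

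**Theorem 4.1.** *For every large $n$, there are a finite metric space and a finite family of laws of $(\xi,Y)$ with the following two properties.*

*(i) Under each law, the kNN average has $\mathbb EL(k)\le C/n$ for some nonrandom $k\in[n/20,n/5]$.*

*(ii) Every estimator $\widetilde m$ satisfies $\int(\widetilde m-m)^2d\mathbb P_\xi\ge c\log n/n$ with probability at least $1/2$ under some law of the family.*

Hence no procedure satisfies (1.1) for all laws with a remainder $o(\log n/n)$, whatever the fixed leading constant.

The last result shows that Theorem 3.3 needs either the averaging or some restriction such as those in part (ii).

**Theorem 4.2.** *Let $K(u)=(1-u^2)_+$, $\tau\le10^{-3}$ and $\lambda\in(0,1]$. There are a metric space, a locating function and a law of $(\xi,Y)$, none depending on $n$, with the following property. For the kNN-LLE $W^k$, every minimizer $\widehat k$ of $CV$ over $1\le k<n$ satisfies, almost surely,*

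$$\liminf_nL(\widehat k)\ge\frac1{45},\qquad\text{while}\qquad\lim_nL(\lfloor0.7n\rfloor)\le\frac{\lambda^2}{200}.$$

The selected fit is well conditioned, so the floor plays no role in it. The failure occurs because deleting one observation makes the radius $h_k$ jump, and cross-validation selects exactly the $k$ at which this happens. The metric in this example is measurable but not separable.

## 5. Conclusions

For bounded data, leave-one-out cross-validation tunes the kNN average as well as an independent validation sample would, up to constants when $k\ge\log n$. The geometry of the covariate space plays no role. Local linear estimators with an eigenvalue floor share this property once they are averaged over neighboring values of $k$.

We do not know whether the extra logarithms for $k<\log n$, or those in Theorem 3.3(ii), are necessary. Semi-metrics estimated from the same sample are covered only by Theorem 3.1. The results concern prediction, and they do not give the limit law of $\widehat\beta$ at the selected $k$.

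## Appendix

We repeatedly use one standard inequality. Let $\zeta_1,\dots,\zeta_N$ be independent with $\mathbb Ee^{\lambda\zeta_j}\le e^{\lambda^2/2}$ for all $\lambda$, and let $H_j$ be a function of $\zeta_1,\dots,\zeta_{j-1}$. For fixed $\theta>0$, the variables $\exp(\pm\theta\sum\zeta_jH_j-\theta^2\sum H_j^2/2)$ have mean at most one. Hence, with probability at least $1-2e^{-t}$,

$$\Big|\sum_j\zeta_jH_j\Big|\le\frac\theta2\sum_jH_j^2+\frac t\theta . \tag{5.1}$$

**Lemma 5.1.** *Let $(c_{ij})$ be a nonnegative square matrix with row sums at most $\Lambda$. Its indices can be ordered so that $\sum_{i<j}c_{ij}\le\Lambda$ for every $j$.*

*Proof.* For any nonempty index set $J$, we have $\sum_{j\in J}\sum_{i\in J}c_{ij}\le\Lambda|J|$. So some $j\in J$ satisfies $\sum_{i\in J}c_{ij}\le\Lambda$. Place it last in $J$, and repeat with $J\setminus\{j\}$. □

**Lemma 5.2.** *Let $\zeta$ have independent coordinates with $\mathbb Ee^{\lambda\zeta_j}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$. Let $W$ be a fixed matrix with zero diagonal and $\sum_j|W_{ij}|\le\Lambda$ for all $i$, where $\Lambda\ge1$. Let $z=v+W\zeta$, with $v$ fixed. With probability at least $1-6e^{-t}$,*

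$$|\langle\zeta,z\rangle|\le\eta\|z\|^2+6\sigma^2\Lambda^2t/\eta .$$

*Proof.* By scaling, take $\sigma=1$. Order the indices by Lemma 5.1 applied to $(|W_{ij}|)$. Write $W=W^-+W^+$, the sum of its strictly lower and strictly upper triangular parts. The absolute row sums and column sums of $W^+$ are at most $\Lambda$, so $\|W^+\|_{\rm op}\le\Lambda$ by Schur's test.

Put $z^-=v+W^-\zeta$ and $z^+=W^+\zeta$. The coordinate $z_i^-$ depends only on earlier coordinates of $\zeta$, and $z_i^+$ only on later ones. Applying (5.1) forward and backward with $\theta=\eta$ gives

$$|\langle\zeta,z\rangle|\le\frac\eta2\big(\|z^-\|^2+\|z^+\|^2\big)+\frac{2t}\eta . \tag{5.2}$$

Next, $\langle z^-,z^+\rangle=\sum_j\zeta_jH_j$ with $H_j=\sum_{i<j}W_{ij}z_i^-$. This $H_j$ depends only on $\zeta_1,\dots,\zeta_{j-1}$, and $\sum H_j^2\le\Lambda^2\|z^-\|^2$. By (5.1) with $\theta=1/(2\Lambda^2)$,

$$|\langle z^-,z^+\rangle|\le\tfrac14\|z^-\|^2+2\Lambda^2t .$$

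Expanding $\|z\|^2$ gives $\|z^-\|^2+\|z^+\|^2\le2\|z\|^2+8\Lambda^2t$. Substituting in (5.2) finishes the proof. □

**Lemma 5.3.** *Let $s$ be uniform on $\{-1,1\}^N$, and let $f_1,\dots,f_N$ be functions of $s$ with $|f_i|\le\Lambda$. Suppose that flipping $s_j$ changes $f_i$ by at most $c_{ij}$, where $c_{ii}=0$ and $\sum_jc_{ij}\le\Lambda$. With probability at least $1-8e^{-t}$,*

$$\Big|\sum_is_if_i^2\Big|\le\eta\sum_if_i^2+9\Lambda^2t/\eta .$$

*Proof.* By scaling, take $\Lambda=1$. Order the indices by Lemma 5.1. Let $\mathbb E_j$ denote expectation given $s_1,\dots,s_j$. Since $f_i$ does not depend on $s_i$, we may define

$$v_i=\mathbb E_{i-1}f_i^2=\mathbb E_if_i^2,\qquad V=\sum_iv_i,\qquad F=\sum_if_i^2,\qquad Q=\sum_{i<j}c_{ij}\,\mathbb E_{j-1}f_i^2 .$$

For $j>i$, let $f_i^\pm$ be $f_i$ with $s_j$ set to $\pm1$. Then

$$\mathbb E_jf_i^2-\mathbb E_{j-1}f_i^2=s_jd_{ij},\qquad d_{ij}=\tfrac12\mathbb E_{j-1}\big[(f_i^+)^2-(f_i^-)^2\big].$$

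We have $|d_{ij}|\le c_{ij}\mathbb E_{j-1}|f_i|\le c_{ij}(\mathbb E_{j-1}f_i^2)^{1/2}$. Since $\sum_{i<j}c_{ij}\le1$ for each $j$, the Cauchy–Schwarz inequality gives

$$\sum_j\Big(\sum_{i<j}|d_{ij}|\Big)^2\le Q .$$

For coefficients $\alpha_{ij}\in[-1,1]$ depending only on $s_1,\dots,s_{j-1}$, put $Z(\alpha)=\sum_js_j\sum_{i<j}\alpha_{ij}d_{ij}$. By (5.1), for fixed $\alpha$ and $\theta$, with probability at least $1-2e^{-t}$,

$$|Z(\alpha)|\le\theta Q/2+t/\theta . \tag{5.3}$$

We use this three times.

*First*, take $\alpha_{ij}=\sum_{l>j}c_{il}$. Since $\mathbb E_{l-1}f_i^2=v_i+\sum_{i<j<l}s_jd_{ij}$,

$$Q=\sum_iv_i\sum_{l>i}c_{il}+Z(\alpha)\le V+Z(\alpha).$$

With $\theta=1$, (5.3) gives $Q\le2V+2t$.

*Second*, take $\alpha_{ij}=1$, so that $Z(\alpha)=F-V$. With $\theta=1/2$, we get $|F-V|\le V/2+5t/2$. Hence $V\le2F+5t$.

*Third*, take $\alpha_{ij}=s_i$, so that $\sum s_if_i^2=\sum s_iv_i+Z(\alpha)$. Apply (5.1) to the first sum, using $\sum v_i^2\le V$, and apply (5.3) to $Z(\alpha)$, both with $\theta=\eta/3$. Then

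$$\Big|\sum_is_if_i^2\Big|\le\frac\eta6(V+Q)+\frac{6t}\eta\le\frac\eta6(6F+17t)+\frac{6t}\eta\le\eta F+\frac{9t}\eta .$$

Inequality (5.1) was used four times, which gives the stated probability. □

**Lemma 5.4.** *Assume (A1). Fix a $(k,A)$-regular smoother and $b\in\mathcal B$. With probability at least $1-22n^{3/2}e^{-t}$,*

$$|D-L|\le\eta L+CA^2M^2(1+t/k)^2\frac t{\eta n}.$$

*Proof.* Put $\Lambda=16AM(1+t/k)$ and $\rho=\Lambda^2t/(\eta n)$. Assume first that $\eta\le1/2$. Note that $|\widehat r-r|\le4AM\le\Lambda$.

Add independent observations numbered $n+1,\dots,2n$, and put

$$D'=\frac1n\sum_{i>n}\delta_iw_i\big(\widehat r(\mathbf X_i,\xi_i;I)-r(\mathbf X_i,\xi_i)\big)^2 .$$

Given the original sample, the summands are i.i.d. in $[0,\Lambda^2]$ with mean $L$. By Bernstein's inequality, with probability at least $1-2e^{-t}$,

$$|D'-L|\le\eta L+\rho . \tag{5.4}$$

Now condition on all $2n$ observations, and let $I^*$ be their set of respondents. Draw $s$ uniformly from $\{-1,1\}^{2n}$, and put $I_s=\{j\in I^*:s_j=1\}$ and

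$$\widetilde f_i(s)=\sqrt{\delta_iw_i}\,\big(\widehat r(\mathbf X_i,\xi_i;I_s\setminus\{i\})-r(\mathbf X_i,\xi_i)\big).$$

Let $\kappa=\lceil4k+8t\rceil$ and $J_i=N_\kappa(\xi_i,I^*\setminus\{i\})$. Define $f_i$ like $\widetilde f_i$, with $I_s\cap J_i$ in place of $I_s\setminus\{i\}$.

By regularity, $f_i=\widetilde f_i$ unless $|J_i|=\kappa$ and $|I_s\cap J_i|<k$. By Hoeffding's inequality, this exception has probability at most $e^{-\kappa/8}\le e^{-t}$.

Flipping $s_j$ changes $f_i$ by at most $c_{ij}=2AMk^{-1}\mathbf 1\{j\in J_i\}$. Here $c_{ii}=0$, and the row sums are at most $2AM\kappa/k\le\Lambda$. By Lemma 5.3,

$$\Big|\sum_is_i\widetilde f_i^{\,2}\Big|\le\eta\sum_i\widetilde f_i^{\,2}+9n\rho \tag{5.5}$$

fails with probability at most $(2n+8)e^{-t}$. The same bound holds after integrating over the observations.

The event $\sum_is_i=0$ has probability at least $1/(2\sqrt n)$. Given this event, exchangeability shows that

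$$\Big(\sum_{s_i=1}\widetilde f_i^{\,2},\ \sum_{s_i=-1}\widetilde f_i^{\,2}\Big)$$

has the law of $(nD,nD')$. So, with probability at least $1-20n^{3/2}e^{-t}$, we have $|D-D'|\le\eta(D+D')+9\rho$. Since $\eta\le1/2$, this implies $|D-D'|\le4\eta D'+18\rho$.

Together with (5.4), this gives $|D-L|\le7\eta L+21\rho$. Replacing $\eta$ by $\eta/7$ proves the lemma for all $\eta\le1$. □

**Proof of Theorem 3.1.**

Condition on $(\mathbf X_i,\xi_i,\delta_i,U_i)_{i\le n}$. By the MAR condition, the errors $(\epsilon_i)_{i\in I}$ are independent and centered. Each lies in an interval of length $2M$, so Hoeffding's lemma gives the hypothesis of Lemma 5.2 with $\sigma=M$.

Fix $(a,b)$, and put $e_i=\widehat r_{a,b}(\mathbf X_i,\xi_i;I\setminus\{i\})-r(\mathbf X_i,\xi_i)$. Then

$$CV-S_n-D=-\frac2n\sum_{i\in I}\epsilon_i\,w_ie_i .$$

The vector $(w_ie_i)_{i\in I}$ has the form $v+W\epsilon$, where $W$ has zero diagonal and absolute row sums at most $\Lambda_a$. Its squared norm is at most $nD$. Lemma 5.2, with $\eta/2$ and $5T$ in place of $\eta$ and $t$, gives the required bound at $(a,b)$ with failure probability at most $6e^{-5T}$.

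Take an $(M/n)$-net $\mathcal B_0$ of $\mathcal B$ with at most $(3n)^p\le n^{2p}$ elements. The total failure probability over $\mathcal A\times\mathcal B_0$ is at most $6|\mathcal A|n^{2p}e^{-5T}\le e^{-t}$.

Moving $b$ to its nearest net point changes each $e_i$ by at most $2\Lambda_aM/n$. Since $|e_i|\le4\Lambda_aM$ and $|\epsilon_i|\le2M$, it changes $CV$ and $D$ by at most $24\Lambda_a^2M^2/n$. This is absorbed in the remainder. □

**Proof of Theorem 3.2.**

We have $\Lambda_a\le A$. At each point of $\mathcal A\times\mathcal B_0$, apply the preceding bound, and apply Lemma 5.4 with $5T$ in place of $t$. The total failure probability is at most

$$28n^{3/2}|\mathcal A|n^{2p}e^{-5T}\le28n^{-7/2}e^{-t}\le e^{-t}.$$

Outside this event, $|CV-S_n-L|\le3\eta L+CR/\eta$ on the net. Moving $b$ to the net changes $CV$ and $L$ by at most $24A^2M^2/n$, so the bound extends to $\mathcal A\times\mathcal B$.

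Replace $\eta$ by $\eta/9$. This gives (3.1) with $\eta/3$ as the coefficient of $L$. For $(a,b)\in\mathcal C$, the inequality $CV(\widehat a,\widehat b)\le CV(a,b)$ then yields

$$(1-\eta/3)L(\widehat a,\widehat b)\le(1+\eta/3)L(a,b)+CR/\eta ,$$

which implies (3.2). □

**Proof of Corollary 3.1.**

Apply Theorem 3.2 with $A=2$ and $t=2\log n$. For the last statement, apply the Borel–Cantelli lemma for each $\eta\in\{1,1/2,1/3,\dots\}$. □

**Proof of Theorem 3.3.**

Put $G_j=g_j\psi_j^T$. Whenever $g_j\ne0$, we have $\|\psi_j\|^2\le2$. Hence

$$\|g_j\|\le\sqrt2/k,\qquad\|G_j\|_F\le2/k,\qquad\sum_j|W_j^{k,h}|\le\sqrt2/\tau .$$

For symmetric matrices $G,G'$ with eigenpairs $(\lambda_i,u_i)$ and $(\lambda_j',u_j')$, and any function $f$,

$$\|f(G)-f(G')\|_F^2=\sum_{i,j}\big(f(\lambda_i)-f(\lambda_j')\big)^2\langle u_i,u_j'\rangle^2 .$$

The function $1/\max(\lambda,\tau)$ is $\tau^{-2}$-Lipschitz, so $\|G_\tau^{-1}-(G'_\tau)^{-1}\|_F\le\tau^{-2}\|G-G'\|_F$. Any two systems of local linear weights therefore satisfy

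$$\sum_j|W_j-W_j'|\le2\tau^{-2}\sum_j\big(\|g_j-g_j'\|+\|G_j-G_j'\|_F\big). \tag{5.6}$$

*(i)* The weights $\overline W^k$ depend only on the $2k$ nearest respondents. Let $J'$ be $J$ with one added point, and let $i$ be the rank of that point in $J'$. If $i>2k$, nothing changes. Suppose that $i\le2k$.

For $l<i$, we have $W^l(\chi,J')=W^l(\chi,J)$. For $l>i$, we have $h_l(\chi,J')=h_{l-1}(\chi,J)$, and $N_l(\chi,J')$ is $N_{l-1}(\chi,J)$ together with the new point. Only that point and the normalizing factor differ, so (5.6) gives

$$\|W^l(\chi,J')-W^{l-1}(\chi,J)\|_1\le14\tau^{-2}/l .$$

These comparisons match all terms of the two averages, except the term $l=\max(i,k+1)$ for $J'$ and the term $l=2k$ for $J$. Thus

$$\|\overline W^k(\chi,J')-\overline W^k(\chi,J)\|_1\le\frac{14\tau^{-2}+2\sqrt2\,\tau^{-1}}k\le\frac{34\tau^{-2}}{2k}.$$

*(ii)* We construct a regular smoother that agrees with $W^k$ with high probability. Put $t'=5T$. We may assume $t'\le nu_0/16$, since otherwise the claim follows from $|CV-S_n|+L\le CM^2\tau^{-2}$.

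Let $q_\chi(u)=\inf\{h:F_\chi(h)\ge u\}$. By (A3),

$$q_\chi(u')/q_\chi(u)\le(u'/u)^{1/\nu},\qquad0<u\le u'\le u_0 . \tag{5.7}$$

Put $H=q_\chi(u_0e^{-t'}/n)>0$, with $H=1$ on the exceptional null set of $\chi$. With $B=4t'/\nu$ and $h_0=0$, define

$$\widetilde h=\min_{0\le j\le k}\ \max(h_j,H)\,e^{B(k-j)/k}.$$

Inserting a point replaces each $h_j$, $j\ge1$, by a value in $[h_{j-1},h_j]$. So it changes $\log\widetilde h$ by at most $B/k$. It also adds at most one point to $N_k$ and removes at most one. Since $K$ is Lipschitz and supported in $[0,1]$, $kg_j$ and $kG_j$ are Lipschitz functions of $\log h$, with a constant depending only on $K$. By (5.6), the smoother $W^{k,\widetilde h}$ is $(k,C\tau^{-2}T)$-regular.

Fix $\chi$ and a sample of size $n$ or $n-1$. Assigning distance $\infty$ to nonrespondents, we may represent $h_j=q_\chi(V_j)$, where the $V_j$ are uniform order statistics. Consider the event

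$$V_1\ge u_0e^{-t'}/n,\qquad V_k\le u_0,\qquad V_{j+1}/V_j\le e^{t'/j}\quad(1\le j<k).$$

The first condition fails with probability at most $e^{-t'}$. The second fails with probability at most $e^{-nu_0/16}\le e^{-t'}$, by Chernoff's bound. Each of the others fails with probability $e^{-t'}$, because $(V_j/V_{j+1})^j$ is uniform.

On this event, (5.7) gives $0\le\log(h_k/H)\le2t'/\nu$, and $\log(h_k/h_j)\le2t'(k-j)/(\nu k)$ for $j\ge k/2$. The first bound handles the terms $j<k/2$ in the definition of $\widetilde h$, and the second handles the others. It follows that $\widetilde h=h_k$. Hence

$$\mathbb P(\widetilde h\ne h_k)\le(n+1)e^{-t'}.$$

Use a union bound over the sample points, and Markov's inequality for the new curve. Outside an event of probability at most $2|\mathcal A|n(n+1)e^{-t'}\le e^{-t}/2$, for every $a$:

- the two smoothers have the same leave-one-out weights;
- their full-sample weights differ only on a set of curves of probability at most $1/n$.

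Their criteria $CV$ then coincide, and their losses $L$ differ by at most $CM^2\tau^{-2}/n$, uniformly in $b$. Apply (3.1) to the regular smoothers, with $t+1$ and $\eta/3$ in place of $t$ and $\eta$. This proves (3.1) for the smoothers $W^k$, and (3.2) follows as before. □

**Proof of Corollary 4.1.**

The loss is bounded by $CM^2$. Corollary 3.1 with $\eta=1$ therefore gives

$$\mathbb EL(\widehat k,\widehat b)\le2\min_k\mathbb EL(k,\beta)+C\log^3n/n .$$

Fix $h$. If $n\pi_0\phi(h)<2$, the required bound for this $h$ is trivial. Otherwise take $k=\lfloor n\pi_0\phi(h)/2\rfloor$. By Chebyshev's inequality, the ball of radius $h$ around $\chi$ contains $k$ respondents with probability at least $1-2/k$. On that event, the conditional bias at $b=\beta$ is at most $Ch^\alpha$, and the conditional variance is at most $M^2/k$. Thus $\mathbb EL(k,\beta)\le C(h^{2\alpha}+1/k)$. Finally, $\int(\widehat r-r)^2d\mathbb P_{\mathbf X,\xi}\le L(\widehat k,\widehat b)/\pi_0$. □

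**Proof of Theorem 4.1.**

Let $\ell=\lceil(n/\log n)^{1/3}\rceil$, $q=1/(5\ell)$ and $\gamma=1/(40\ell)$. The space consists of test points $x_1,\dots,x_\ell$, each of mass $q$, and three classes:

- Class $0$, on which $Y=0$. It contains $z_0$ of mass $1/10$, points $z_1,\dots,z_\ell$ of mass $2\gamma$ each, and one point of mass $1/4$.
- Class $+$, on which $Y=1$. It contains $o_+$ of mass $\gamma$ and one point of mass $1/5-\gamma$.
- Class $-$, on which $Y=-1$. It contains $o_-$ of mass $\gamma$ and one point of mass $1/5-\gamma$.

Distinct points of the same class are at distance $1$. The distance from $x_i$ is $1.2$ to $z_0,\dots,z_{i-1}$, $1.4$ to $o_+$, $1.6$ to $o_-$, and $1.8$ to the rest of class $0$. All other distances between distinct points equal $2$. Since the nonzero distances lie in $[1,2]$, this is a metric.

For $1\le g\le\ell$, put $v_g=q+1/10+(2g-1)\gamma$ and $\theta_g=\gamma/v_g$. For large $n$, we have $v_g\in[0.1,0.16]$ and $\theta_g\in[6\gamma,10\gamma]$. Under the law $P_g$, the response at the test points is $\pm1$, with mean $\theta_g$ at $x_g$ and mean $0$ at the others. Let $m_g$ be the regression function.

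*(i)* Take $k=\lfloor nv_g\rfloor$. Outside an event of probability $O(\ell e^{-cn})$, each class has at least $k$ observations and each test point has at most $k$. The kNN average $\widehat m$ is then exact on the three classes, and

$$k\,\widehat m(x_i)=\Sigma_i+\min\{(k-n_i)_+,n_+\}-\min\{(k-n_i-n_+)_+,n_-\}.$$

Here $\Sigma_i$ is the sum of the responses at $x_i$, $n_i$ counts the observations in $\{x_i,z_0,\dots,z_{i-1}\}$, and $n_\pm$ counts those at $o_\pm$.

The difference of the two minima is Lipschitz in these counts, which have variances at most $n$. At their means $n(v_i-\gamma)$, $n\gamma$ and $n\gamma$, it equals $n\gamma\mathbf 1\{i=g\}+O(1)$. Also $\mathbb E\Sigma_i^2\le n+(nq\theta_g)^2=O(n)$. Hence $\mathbb E(\widehat m(x_i)-m_g(x_i))^2\le C/n$ for every $i$, and so $\mathbb EL(k)\le C/n$.

*(ii)* Let $P_0$ be the same law with mean zero at every test point. Then

$$KL(P_g^{\otimes n},P_0^{\otimes n})\le nq\theta_g^2\le\frac n{80\ell^3}\le\frac{\log n}{80},$$

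while $\log\ell\ge(\log n)/4$ for large $n$. By Fano's inequality, every estimator of $g$ errs with probability at least $1/2$ under some $P_g$.

For $g\ne i$, we have $\int(m_g-m_i)^2d\mathbb P_\xi\ge72q\gamma^2\ge c\log n/n$. Estimating $g$ by the index of the function $m_i$ nearest to $\widetilde m$ proves (ii). □

**Proof of Theorem 4.2.**

Let $\xi$ have three independent components: a type in $\{1,2,3,4\}$ with probabilities $\frac15,\frac15,\frac15,\frac25$, a fair bit, and a uniform variable on $[0,1]$. The last component makes all sampled points distinct. The squared distance between two distinct points is determined by their types, through the matrix

$$\begin{pmatrix}2&8&3&3\\8&2&4&4\\3&4&4&5\\3&4&5&5+\lambda\end{pmatrix}.$$

The nonzero distances lie in $[\sqrt2,2\sqrt2]$, so this is a metric. Let $\varrho$ be the difference of the bits. Let $Y=m(\xi)$, where $m$ equals $0,1,\frac13,\frac13$ on the four types.

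When the floor is inactive, the fit at $\chi$ is the kernel-weighted mean of the responses that have the same bit as $\chi$. The strong law of large numbers gives the following limits, whether or not one observation is deleted.

| Type of $\chi$ | $h_k^2$ | Relative kernel weights of types 1–4 | Limit of the fit |
|---|---|---|---|
| 1 | $3$ | $1:0:0:0$ | $0$ |
| 2 | $4$ | $0:1:0:0$ | $1$ |
| 3 | $4$ | $1:0:0:0$ | $0$ |
| 3 | $5$ | $2:1:1:0$ | $1/3$ |
| 4 | $5$ | $2:1:0:0$ | $1/3$ |
| 4 | $5+\lambda$ | $(2+\lambda):(1+\lambda):\lambda:0$ | $1/3+\lambda/(9+9\lambda)$ |

In every row, the total kernel weight divided by $k$ is at least $1/20-o(1)$. After normalization by this weight, the limit of $G$ has smallest eigenvalue at least its determinant divided by its trace, which is $1/(4h_k^2+2)\ge1/26$. Since $1/520>\tau$, the floor is eventually inactive. The convergence is uniform in $k$, because there are finitely many cases.

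Let $N$ be the number of observations of types 1, 2 and 3, so that $N/n\to3/5$. There are three cases for the leave-one-out fits.

- If $k<N$, each observation of type 3 has $h_k^2\le4$. Only zero responses receive weight, so its fit is $0$. Hence $CV(k)\ge1/45-o(1)$.
- If $k>N$, each observation of type 4 has $h_k^2=5+\lambda$. Hence $CV(k)\ge\frac25\big(\lambda/(9+9\lambda)\big)^2-o(1)$.
- If $k=N$, the squared radii for the four types are $3,4,5,5$. For type 3, this is because only $N-1$ other observations have types 1 to 3. Hence $CV(N)\to0$.

Almost surely, therefore, $\widehat k=N$ for all large $n$. A *new* point of type 3 sees all $N$ observations of types 1 to 3. It has $h_N^2=4$, and its fit is $0$. Thus $L(\widehat k)\ge\frac15\cdot\frac19=\frac1{45}$.

For $k=\lfloor0.7n\rfloor$, the squared radii at new points of the four types are eventually $3,4,5,5+\lambda$. Hence

$$L(k)\to\frac25\Big(\frac{\lambda}{9+9\lambda}\Big)^2\le\frac{\lambda^2}{200}.\qquad\square$$
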